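\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\norm}[1]{\|#1\|}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{An elementary proof of the stochastic ordering\\ of Tracy-Widom $\beta$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pedreira showed that, for $\beta'>\beta>0$ and $\alpha>0$, the Tracy-Widom variable $TW_\beta$ stochastically dominates $\alpha TW_{\beta'}$ exactly when $(\beta'/\beta)^{1/3}\leq\alpha\leq(\beta'/\beta)^{2/3}$. We prove the whole equivalence directly from the variational definition of $TW_\beta$. The argument does without the tail theorem of Ram\'irez, Rider and Vir\'ag, on which the original proof depends, and without the Riccati diffusion behind that theorem.
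\end{abstract}

\section{Introduction}

The Tracy-Widom distributions with parameters $1$, $2$ and $4$ describe the fluctuations of solvable last passage percolation models and of their symmetrized versions \cite{BDJ,J,BR}. Coupling these models gives $TW_1\succeq 2^{2/3}TW_2$ and $TW_2\succeq 2^{2/3}TW_4$, where $X\succeq X'$ means that $\PP(X>t)\geq\PP(X'>t)$ for all real $t$. Motivated by this, Pedreira \cite{P} found all comparisons of this type among the variables $TW_\beta$ of Ram\'irez, Rider and Vir\'ag \cite{RRV}. Her result is Theorem \ref{main} below. Baslingker later obtained the comparison at the upper endpoint from tridiagonal matrices \cite{B1}, and at the lower endpoint, for special pairs of parameters, from decimation identities \cite{B2}. Those two arguments concern sufficiency only.

Sufficiency is the easy half: in \cite{P} it is a rescaling of the stochastic Airy operator. The work is in necessity, which \cite{P} deduces from the asymptotics
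\begin{equation}\label{tails}
\log\PP(TW_\beta>a)\sim-\tfrac23\beta a^{3/2},\qquad
\log\PP(TW_\beta<-a)\sim-\tfrac1{24}\beta a^3\qquad(a\to\infty)
\end{equation}
of \cite[Theorem 1.3]{RRV}. The deduction is immediate, but it uses matching upper and lower bounds on both tails. In \cite{RRV}, two of these four bounds go through the Riccati transform. One counts the eigenvalues of truncated operators by oscillation theory, removes the truncation, and then estimates the explosion probability of a time-inhomogeneous diffusion in two regimes.

The simplification offered here is to remove \eqref{tails}, and all the theory behind it, from the proof. We keep Pedreira's rescaling, written in coordinates that turn sufficiency into the monotonicity of a supremum. For the upper endpoint we compute neither the exponent nor the constant of the right tail: a comparison beyond that endpoint gives an inequality for a moment generating function, and iterating it gives a contradiction. For the lower endpoint we use one deterministic shift of the Brownian motion and one test function. Apart from the definition of $TW_\beta$, we quote only textbook facts on Brownian motion, the least elementary being the reflection principle and the Cameron--Martin formula.

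The tools have been used before. The partition of unity in Section \ref{upper} is the IMS localization formula \cite[Lemma 3.1]{S}. It was applied to random potentials by G\"artner and K\"onig \cite{GK} and to white noise in \cite{CZ,HL}, and a localization of the tridiagonal model gives a right tail bound in \cite[Appendix A]{BX}. Shifting the noise to obtain lower bounds in the left tail appears in work of Tsai \cite{T} and, for the tridiagonal model with an unspecified constant, of Duan \cite[Lemma 4.1]{D}. The test function bound that ends Section \ref{lower} is that of \cite[Section 4]{RRV}. What we need of these ideas is proved below.

Section \ref{background} recalls the definition of $TW_\beta$ and introduces the coordinates. Section \ref{proof} proves the following statement.

\begin{theorem}[Pedreira]\label{main}
For $\beta'>\beta>0$ and $\alpha>0$,
\[
TW_\beta\succeq\alpha TW_{\beta'}
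\quad\Longleftrightarrow\quad
\left(\frac{\beta'}{\beta}\right)^{1/3}\leq\alpha\leq\left(\frac{\beta'}{\beta}\right)^{2/3}.
\]
\end{theorem}

\section{The stochastic Airy operator and multiples of $TW_\beta$}\label{background}

Let $b$ be a standard Brownian motion. Integrals are over $[0,\infty)$ and $\norm{\cdot}$ is the $L^2$ norm. For a compactly supported Lipschitz function $g$, set
\[
W(g)=\int g\,db=-\int g'(x)b_x\,dx,\qquad K(g)=\int g'(x)^2dx,\qquad V(g)=\int xg(x)^2dx.
\]
The variable $W(g)$ is a centered Gaussian with variance $\norm{g}^2$. Let $\cF$ be the set of compactly supported Lipschitz functions $f$ with $f(0)=0$ and $\norm{f}=1$.

By definition, $-TW_\beta$ is distributed as the lowest eigenvalue of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+\frac{2}{\sqrt\beta}b'_x$ with a Dirichlet condition at $0$. In variational form, after replacing $b$ by $-b$, this reads
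\begin{equation}\label{definition}
TW_\beta\eqd\sup_{f\in\cF}\Big\{\frac{2}{\sqrt\beta}W(f^2)-K(f)-V(f)\Big\};
\end{equation}
see \cite[Section 2]{RRV}. The supremum there is over the completion of $\cF$ in the norm $(\norm{f}^2+K(f)+V(f))^{1/2}$. It has the same value, since the form is continuous in that norm \cite[Proposition 2.4]{RRV}.

We normalize the noise and let the other two coefficients vary. For $p,q>0$, define
\[
Q_{p,q}(f)=W(f^2)-pK(f)-qV(f),\qquad X_{p,q}=\sup_{f\in\cF}Q_{p,q}(f).
\]
As a supremum of continuous functions of the path $b$, the variable $X_{p,q}=X_{p,q}(b)$ is measurable.

For $s>0$, the dilation $f_s(x)=\sqrt s f(sx)$ is a bijection of $\cF$, and
\begin{equation}\label{dilation}
K(f_s)=s^2K(f),\qquad V(f_s)=V(f)/s,\qquad W(f_s^2)=\sqrt s\,\widetilde W(f^2),
\end{equation}
where $\widetilde W$ is built from the Brownian motion $\sqrt s\,b_{x/s}$. Taking $s=\rho^{-2}$ gives
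\begin{equation}\label{scaling}
\rho X_{p,q}\eqd X_{p/\rho^3,\,q\rho^3}\qquad(\rho>0).
\end{equation}
Since \eqref{definition} says that $TW_\beta\eqd\frac{2}{\sqrt\beta}X_{\sqrt\beta/2,\sqrt\beta/2}$, we obtain $TW_\beta\eqd X_{p,q}$ and $\alpha TW_{\beta'}\eqd X_{p',q'}$ with
\begin{equation}\label{coordinates}
p=\frac{\beta^2}{16},\quad q=\frac4\beta,\qquad\qquad
p'=\frac{(\beta')^2}{16\alpha^3},\quad q'=\frac{4\alpha^3}{\beta'}.
\end{equation}

\section{Proof of Theorem \ref{main}}\label{proof}

In the coordinates \eqref{coordinates}, the condition $\alpha\leq(\beta'/\beta)^{2/3}$ is $p\leq p'$, and the condition $\alpha\geq(\beta'/\beta)^{1/3}$ is $q\leq q'$. So we have to show that
\[
X_{p,q}\succeq X_{p',q'}\quad\Longleftrightarrow\quad p\leq p'\ \text{ and }\ q\leq q'.
\]
If $p\leq p'$ and $q\leq q'$, then $X_{p,q}\geq X_{p',q'}$ on every path, because $K$ and $V$ are nonnegative. For the converse, assume from now on that $X_{p,q}\succeq X_{p',q'}$.

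\subsection{The upper endpoint: $p\leq p'$}\label{upper}

We compare with a variable that does not involve $q$. For an integer $k\geq0$, let
\[
Y_k=\sup\{W(f^2)-pK(f):\ f\in\cF,\ f=0\text{ outside }(k,k+2)\}.
\]
The $Y_k$ have the same law, since $b$ has stationary increments. Put $M(\theta)=\EE e^{\theta Y_0}\in(0,\infty]$. Integrating the inequality $-2ff'b-p(f')^2\leq b^2f^2/p$ gives $Y_0\leq\max_{[0,2]}b^2/p$. By the reflection principle $\PP(\max_{[0,2]}|b|>t)\leq2e^{-t^2/4}$, so $M(\theta_0)<\infty$ for $\theta_0=p/8$.

For $k\geq-1$, let $\chi_k(x)=\sin\frac{\pi(x-k)}2$ on $[k,k+2]$ and $\chi_k=0$ elsewhere. Then $\sum\chi_k^2=1$ and $\sum(\chi_k')^2=\pi^2/4$ almost everywhere on $[0,\infty)$. For $f\in\cF$, the pieces $g_k=\chi_kf$ therefore satisfy $\sum g_k^2=f^2$ and $\sum K(g_k)=K(f)+\pi^2/4$. Each $g_k$ vanishes outside $(j,j+2)$ for $j=\max(k,0)$, so that $Q_{p,q}(g_k)\leq(Y_j-qj)\norm{g_k}^2$. As $\sum\norm{g_k}^2=1$,
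\[
Q_{p,q}(f)=\frac{\pi^2p}{4}+\sum_kQ_{p,q}(g_k)\leq3p+\sup_{j\geq0}\,(Y_j-qj).
\]
Take the supremum over $f$, exponentiate, and bound the supremum over $j$ by a sum:
\begin{equation}\label{mgf}
\EE e^{\theta X_{p,q}}\leq\frac{e^{3p\theta}}{1-e^{-q\theta}}\,M(\theta)\qquad(\theta>0).
\end{equation}
This holds for arbitrary $p,q>0$, and shows in particular that every $X_{p,q}$ is almost surely finite.

Suppose that $p'<p$, and let $\rho=(p/p')^{1/3}>1$. By \eqref{scaling}, and because $V(f)\leq2$ for the functions that define $Y_0$,
\[
X_{p,q}\succeq X_{p',q'}\eqd\rho X_{p,\,q'/\rho^3}\geq\rho Y_0-2q'.
\]
Hence $M(\rho\theta)\leq e^{2q'\theta}\,\EE e^{\theta X_{p,q}}$, and \eqref{mgf} provides a constant $C>0$ such that
\[
M(\rho\theta)\leq e^{C\theta}M(\theta)\qquad\text{for all }\theta\geq\theta_0.
\]
Iterating along $\theta_n=\rho^n\theta_0$ and summing a geometric series, we get
\[
\log M(\theta_n)\leq\log M(\theta_0)+\frac{C\theta_n}{\rho-1}.
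\]
But any single test function bounds $Y_0$ from below by a nondegenerate Gaussian variable, so $\log M(\theta)$ grows at least quadratically. This contradiction shows that $p\leq p'$.

\subsection{The lower endpoint: $q\leq q'$}\label{lower}

Suppose that $q'<q$, and fix $v$ with $q'<v<q$. Choose $m$ so that the set of paths $A=\{X_{p,q-v}\leq m\}$ has probability at least $3/4$. For $a>0$, let $h(x)=(a-vx)_+$ and $b^h_x=b_x+\int_0^xh$. Replacing $b$ by $b^h$ increases $W(f^2)$ by $\int hf^2\geq a-vV(f)$ for every $f\in\cF$, and so
\[
X_{p,q-v}(b^h)\geq X_{p,q}(b)+a.
\]
The Cameron--Martin formula \cite{CM} states that the law of $b^h$ has density $e^{W(h)-\norm{h}^2/2}$ with respect to the law of $b$. Here $\norm{h}^2=a^3/(3v)$, and $A\cap\{W(h)\geq0\}$ has probability at least $1/4$. Therefore
\begin{equation}\label{shift}
\PP(X_{p',q'}\leq m-a)\geq\PP(X_{p,q}\leq m-a)\geq\PP(b^h\in A)\geq\tfrac14e^{-a^3/(6v)}.
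\end{equation}

On the other hand, fix $f\in\cF$ with $V(f)<1$, and use the test function $f_s$ with $s=q'/a$. By \eqref{dilation}, the event $X_{p',q'}\leq m-a$ forces
\[
-W(f_s^2)\geq a(1-V(f))-m-p's^2K(f).
\]
The left side is a centered Gaussian with variance $(q'/a)\int f^4$. Thus, as $a\to\infty$,
\[
\PP(X_{p',q'}\leq m-a)\leq\exp\left(-(1+o(1))\,\frac{a^3}{2q'}\,\frac{(1-V(f))^2}{\int f^4}\right),
\]
and comparison with \eqref{shift} yields
\[
\frac{(1-V(f))^2}{\int f^4}\leq\frac{q'}{3v}.
\]
Now take for $f$ the function $\sqrt{2(1-x)_+}$, smoothly cut off near $0$ and $1$ and normalized. As the cutoff is removed, $V(f)\to1/3$ and $\int f^4\to4/3$ by dominated convergence, so the left side tends to $1/3$. This gives $v\leq q'$, contrary to the choice of $v$. Hence $q\leq q'$, and Theorem \ref{main} is proved. \qed

\begin{thebibliography}{99}
\small

\bibitem{BDJ} J. Baik, P. Deift and K. Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. \emph{J. Amer. Math. Soc.} 12 (1999), 1119--1178.

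\bibitem{BR} J. Baik and E. M. Rains. Symmetrized random permutations. In \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40, Cambridge Univ. Press, 2001, 1--19.

\bibitem{BX} Z. Bao and R. Xu. Secular dynamics and the LFL for $\beta$ corner process. arXiv:2611.15096.

\bibitem{B1} J. Baslingker. Stochastic domination in beta ensembles. arXiv:2304.09236.

\bibitem{B2} J. Baslingker. Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles. arXiv:2610.11239.

\bibitem{CM} R. H. Cameron and W. T. Martin. Transformations of Wiener integrals under translations. \emph{Ann. of Math.} 45 (1944), 386--396.

\bibitem{CZ} K. Chouk and W. van Zuijlen. Asymptotics of the eigenvalues of the Anderson Hamiltonian with white noise potential in two dimensions. arXiv:1907.01352.

\bibitem{D} X. Duan. Tail asymptotics of the Tracy-Widom $\beta$ distribution to all orders. arXiv:2612.41254.

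\bibitem{GK} J. G\"artner and W. K\"onig. Moment asymptotics for the continuous parabolic Anderson model. \emph{Ann. Appl. Probab.} 10 (2000), 192--217.

\bibitem{HL} Y.-S. Hsu and C. Labb\'e. Asymptotic of the smallest eigenvalues of the continuous Anderson Hamiltonian in $d\leq3$. arXiv:2108.12230.

\bibitem{J} K. Johansson. Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} 209 (2000), 437--476.

\bibitem{P} V. Pedreira. Stochastic comparisons of Tracy-Widom $\beta$ distributions. arXiv:2209.09386.

\bibitem{RRV} J. A. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24 (2011), 919--944. Numbering as in arXiv:math/0607331.

\bibitem{S} B. Simon. Semiclassical analysis of low lying eigenvalues, I. \emph{Ann. Inst. H. Poincar\'e Sect. A} 38 (1983), 295--308.

\bibitem{T} L.-C. Tsai. Exact lower tail large deviations of the KPZ equation. arXiv:1809.03410.

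\end{thebibliography}
\end{document}
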